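\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\mathbf{P}^\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Permanent metastability in the self-attention model}
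\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the self-attention model at inverse temperature $\beta$, tokens can stay in several clusters for a time exponential in $\beta$, but almost surely end in one. We ask how fast $\beta$ must grow with the depth $t$ for metastable clusters to last forever, and which ones do. For every cooling schedule with $\dot\beta=o(\beta)$, in any dimension and for any number of tokens, we prove that almost every trajectory converges, and we determine the law of the limit up to equivalence of measures. The possible limits are the spherical codes whose inner products lie below $1-\limsup \log t/\beta(t)$. In particular, collapse is almost sure if and only if $\liminf\beta(t)/\log t\le\frac12$, a noiseless counterpart of Hajek's theorem on simulated annealing. When $\beta(t)=c\log t$ with $c>\frac12$, the last jump of the energy occurs after time $t$ with probability $\exp(-(1+o(1))(\log\log t)^2)$, whatever $c$, the dimension and the number of tokens. Finally, an exact integral test locates a second threshold, near $\beta(t)=e^{2t}$, above which no two tokens merge.
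\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A Transformer \cite{Vas} passes $n$ vectors, called tokens, through layers in which each token is pulled towards a weighted average of all of them. With depth read as a continuous time $t$, the simplest model of this mechanism \cite{San,GLPR} is the system
\begin{equation}\label{SA}\tag{SA}
\dot x_i=\proj_{x_i}\sum_{j=1}^n\frac{e^{\beta\ip{x_i}{x_j}}}{\sum_{k=1}^ne^{\beta\ip{x_i}{x_k}}}\,x_j
\end{equation}
for $X=(x_1,\dots,x_n)\in\M:=(\Sp)^n$, where $\proj_x=I_d-xx^\top$ and $\beta$ is an inverse temperature. Its unnormalized version is
\begin{equation}\label{USA}\tag{USA}
\dot x_i=\frac1n\proj_{x_i}\sum_{j=1}^ne^{\beta(\ip{x_i}{x_j}-1)}x_j .
\end{equation}
We call $g_{ij}:=\frac12|x_i-x_j|^2=1-\ip{x_i}{x_j}\in[0,2]$ the \emph{gap} between two tokens. For constant $\beta$, both systems are gradient ascents for the energy
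\[
\E:=\sum_{i<j}e^{-\beta g_{ij}},
\]
normalized here so that for large $\beta$ it counts the pairs that have merged.

At any constant $\beta\ge0$, almost every trajectory converges to a single cluster \cite{MTG,GLPR,CRMB,PRY}. Geshkovski, Koubbi, Polyanskiy and Rigollet \cite{GKPR} proved that this can take very long: clusters at mutual gaps $g$ persist for a time of order at least $e^{\beta(g-o(1))}$. They also showed, for a modified dynamics on the circle, that the energy climbs a staircase whose jumps are the mergers. Since a single cluster no longer distinguishes between tokens, they regard this \emph{metastability} as the useful regime of the model.

The lifetime $e^{\beta g}$ has the form of an Arrhenius law, and different layers of a network need not share a temperature. This suggests letting $\beta=\beta(t)$ in \eqref{SA} and \eqref{USA}, and asking the question of simulated annealing with its aim reversed.
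\begin{quote}
\emph{How fast must one cool to make metastability permanent? Which states survive, and when is the outcome decided?}
\end{quote}
We answer these questions for all $n$ and $d$, with no separation assumption on the initial tokens.

\subsection{Main results}

Throughout, $d,n\ge2$ are fixed and $X(t)$ solves \eqref{SA} or \eqref{USA} with $\beta=\beta(t)$. Probabilities refer to $X(0)$ drawn uniformly from $\M$.

\begin{definition}[Cooling schedules]
A \emph{cooling schedule} is a non-decreasing, unbounded $C^1$ function $\beta:\R_{\ge0}\to[1,\infty)$. It is \emph{slow} if $\dot\beta/\beta\to0$, and \emph{fast} if $\liminf\dot\beta/\beta>0$, as $t\to\infty$. Its \emph{critical gap} is
\[
\gamma_*:=\limsup_{t\to\infty}\frac{\log t}{\beta(t)}\in[0,\infty].
\]
\end{definition}

Logarithmic, polynomial and stretched exponential schedules are all slow. For a partition $P$ of $\{1,\dots,n\}$ into $|P|$ blocks, let $\M_P\simeq(\Sp)^{|P|}$ be the set of configurations that are constant on each block. Let $\vol_P$ be the Hausdorff measure of dimension $|P|(d-1)$, and set
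\[
\mathcal C_P:=\{X\in\M_P:\ g_{ij}>\gamma_*\text{ whenever $i$ and $j$ lie in different blocks}\}.
\]

\begin{theorem}\label{thm:limit}
For any slow schedule, $X(t)$ converges almost surely. The law of its limit $X_\infty$ has the same null sets as the measure
\[
A\longmapsto\sum_P\vol_P(A\cap\mathcal C_P).
\]
In particular:
\begin{enumerate}
\item The tokens almost surely collapse to a single cluster if and only if $\gamma_*\ge2$.
\item The limiting clusters form the partition $P$ with positive probability if and only if $\Sp$ contains $|P|$ points with pairwise inner products less than $1-\gamma_*$.
\end{enumerate}
\end{theorem}

Under a slow schedule $\E(t)$ converges to an integer along every trajectory (Proposition~\ref{prop:stairs}). The time of the last jump of the staircase is therefore finite:
\[
\mathcal T:=\sup\big(\{0\}\cup\{t:\ |\E(t)-\E(\infty)|\ge\tfrac12\}\big).
\]

\begin{theorem}\label{thm:last}
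Suppose that $\beta(t)=c\log t$ for all large $t$, with $c>\frac12$. Then
\[
\Pb(\mathcal T\ge t)=\exp\Big(-(1+o(1))(\log\log t)^2\Big)\qquad\text{as }t\to\infty.
\]
\end{theorem}

This tail is heavier than $\exp(-(\log t)^a)$ for every $a>0$. Its leading constant does not depend on $c$, $n$, $d$ or the choice of model.

Our last result shows that cooling too quickly prevents clusters from forming. Put $\lambda_m:=1$ for \eqref{SA} and $\lambda_m:=m/n$ for \eqref{USA}.

\begin{theorem}\label{thm:fast}
For a fast schedule, every trajectory converges. Let $2\le m\le n$. If
\begin{equation}\label{eq:test}
\int_0^\infty\beta(t)e^{-2\lambda_mt}\dd t<\infty,
\end{equation}
then, for a non-empty open set of initial configurations, some point is the limit of exactly $m$ tokens. If \eqref{eq:test} fails, this happens for no initial configuration of distinct tokens.
\end{theorem}

\begin{remark}[Counting clusters]
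Let $\beta(t)=c\log t$ for large $t$, and $2\le k\le n$. Theorem~\ref{thm:limit} bounds the number of clusters independently of $n$. The largest possible minimal gap of $k$ points in $\Sp$ is $k/(k-1)$ for $k\le d+1$, and is $1$ for $d+2\le k\le2d$ \cite{Rankin}. So $k$ clusters survive with positive probability exactly when $c>1-\frac1k$ in the first range, and when $c>1$ in the second. On the circle the condition is $c(1-\cos\frac{2\pi}k)>1$.
\end{remark}

\begin{remark}[Distance and mass]
Logarithmic cooling imposes a minimal distance between clusters. For \eqref{USA}, the schedule $\beta(t)=e^{\kappa t}$ imposes a minimal mass instead: a cluster of $m\ge2$ tokens can form if and only if $m/n>\kappa/2$. For \eqref{SA}, the schedule $e^{2t}/(1+t)$ keeps all limits distinct, whereas $e^{2t}/(1+t)^2$ allows clusters of every size.
\end{remark}

\begin{remark}[What follows from \cite{GKPR}]
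Step~1 in the proof of the main theorem of \cite{GKPR} applies to a varying $\beta$. It shows that caps at mutual gaps at least $\gamma$ are never left if $\int_0^\infty e^{-\gamma\beta}$ is small. The work in Theorem~\ref{thm:limit} lies in the opposite direction, which is false for individual trajectories: a regular simplex, for instance, is an equilibrium under every schedule.
\end{remark}

\subsection{Discussion and outline}

\subsubsection{The staircase (\S\ref{sec:stairs})}
At constant temperature, almost sure collapse is deduced from {\L}ojasiewicz's theorem and the center-stable manifold theorem. Neither applies here, since the system is not autonomous and the saddles degenerate as $t\to\infty$. We start instead by showing that every trajectory spends all but a bounded amount of time on \emph{plateaux}, where tokens form tight, well separated clusters.

\subsubsection{Volume expansion (\S\ref{sec:volume}, \S\ref{sec:limit})}
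The Gaussian kernel is subharmonic away from its core. Hence the motion of separated clusters expands volume, although the forces are attractive. The available volume is finite, so almost every trajectory has finite length. The full flow, however, strongly contracts volume inside the clusters, and the dimension of the expanding directions drops at each merger. Proposition~\ref{prop:key} carries the expansion through the entire sequence of mergers with a bounded loss. Theorem~\ref{thm:limit} follows from it.

\subsubsection{The last jump (\S\ref{sec:last})}
Here is a heuristic for Theorem~\ref{thm:last}. The gap between two clusters obeys $\dot g\approx-e^{-\beta g}$. With $\ell=\log\log t$, the solution that separates merging from freezing has $g-1/c\approx2\ell/\beta$. It repels its neighbors at rate $\beta|\dot g|\approx2\ell\dot\ell$, whose integral is $\ell^2$. The proof shows that no history involving more clusters does better at leading order.

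\subsubsection{Fast cooling (\S\ref{sec:fast})}
Theorem~\ref{thm:fast} is proved separately, from an exact identity for $\dot g_{ij}$.

\medskip
Our constants are not uniform in $n$, and Theorem~\ref{thm:limit} does not say which of the possible limits are likely. We leave this open.

\begin{problem}
Let $\beta(t)=\beta_0+c\log(1+t)$ with $c>\frac12$. Does the probability of collapse stay bounded away from $1$ as $n\to\infty$?
\end{problem}

\subsection{Related work}

\paragraph{Self-attention dynamics}
We refer to \cite{Rig} for a survey. After \cite{GKPR}, Bruno, Pasqualotto and Agazzi described the formation of metastable clusters \cite{BPA1} and the approach of the closest pair as $\beta\to\infty$ \cite{BPA2}. The escape rate from two antipodal clusters, of order $e^{-2\beta}$, is discussed in \cite{YDG}. It is the origin of our threshold $\frac12\log t$. In these works $\beta$ is constant along the flow. Depth-dependent speeds, which model normalization schemes, are studied in \cite{KGPR}, where the conclusion is again collapse. Several clusters can be sustained by changing the architecture, for example through a perceptron \cite{AGR} or through causal attention with general weights \cite{Yi}. The schedule $e^{2t}$ appears implicitly in \cite{GLPR0}, where the dynamics on $\R^d$ is rescaled by $e^{-t}$. We know of no earlier study of cooling schedules for \eqref{SA} or \eqref{USA}.

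\paragraph{Annealing and consensus}
Hajek \cite{Haj} characterized the schedules for which simulated annealing finds a global optimum; see \cite{HKS} for diffusions. There the traps are local optima and noise provides the exit. Here there is no noise and the traps are not local optima. The closest precedent for Theorem~\ref{thm:fast} is due to Mor\u{a}rescu and Girard \cite{MG}. They study a discrete bounded-confidence model with an exponentially shrinking radius. Under an assumption on the speed of convergence, they show that generically each community contracts faster than the radius does.

\paragraph{Methods}
Proving almost global convergence from a positive divergence is the idea of Rantzer's dual Lyapunov theorem \cite{Ran}, and is related to Earnshaw's theorem in electrostatics. Invariant cones are a standard tool of normal hyperbolicity \cite{HPS}, and our sheets play the role of Dolgopyat's standard pairs \cite{Dol}. The shooting argument in \S\ref{sec:last} is a case of Wa\.zewski's principle.

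\section{The staircase}\label{sec:stairs}

Let $K_{ij}:=e^{-\beta g_{ij}}$ and $a_{ij}:=K_{ij}/Z_i$, where $Z_i:=\sum_kK_{ik}$ for \eqref{SA} and $Z_i:=n$ for \eqref{USA}. In both cases $1\le Z_i\le n$. The dynamics reads $\dot X=f(X)$, with
\[
f_i(X):=\sum_ja_{ij}\,(x_j-x_i+g_{ij}x_i).
\]
We omit the dependence of $f$ on $t$, and write $\Phi_{s,t}$ for the flow, a diffeomorphism of $\M$. With $g_{ij}=\frac12|x_i-x_j|^2$, the formula defines $f$ on $\R^{dn}$. On the convex hull $\mathbb B$ of $\M$ we have (see Appendix~\ref{app:lin})
\begin{equation}\label{eq:bounds}
|f|\le C\beta^{-1/2},\qquad\|Df\|\le C,\qquad\|D^2f\|\le C\beta^{1/2}.
\end{equation}
Until \S\ref{sec:itin}, the constants $C$ depend only on $n$ and $d$. Until \S\ref{sec:fast}, the schedule is slow.

\subsection{Finitely many jumps}

\begin{definition}[Plateaux]
Let $\eps\in(0,\frac14)$. A configuration in $\M$ is \emph{on an $\eps$-plateau} at time $t$ if every pair satisfies $\beta(t)g_{ij}\le\eps$ or $\beta(t)g_{ij}\ge1/\eps$. The first condition is then an equivalence relation. We write $\Omega_P(t)$ for the set of such configurations whose classes form the partition $P$.
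\end{definition}

The partition is constant as long as a trajectory stays on $\eps$-plateaux. Moreover
\begin{equation}\label{eq:level}
|\E-N_P|\le n^2\eps\quad\text{on }\Omega_P(t),
\end{equation}
where $N_P$ is the number of pairs lying in a common block.

\begin{proposition}\label{prop:stairs}
For each $\eps$ there are integers $T_0,N\ge1$ such that, along any trajectory, at most $N$ of the intervals $[j,j+1]$, with $j\ge T_0$ an integer, contain a time off the $\eps$-plateaux. Along any trajectory $\E(t)$ converges to an integer. For each $b\notin\mathbb Z$ there is a time after which $\E$ cannot cross the level $b$ downwards.
\end{proposition}

\begin{proof}
We first claim that $\beta|f|^2$ is bounded below off the $\eps$-plateaux, for $\beta$ large. Otherwise there is a sequence of configurations with $\beta\to\infty$, $\sqrt\beta f\to0$ and, say, $\eps\le\beta g_{12}\le1/\eps$. Along a subsequence, $\sqrt\beta(x_j-x_1)$ converges to some $y_j$ for $j$ in a set $I\supset\{1,2\}$, and tends to infinity for $j\notin I$. Passing to the limit in $\sqrt\beta Z_if_i$ gives
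\[
\sum_{j\in I}e^{-|y_i-y_j|^2/2}(y_j-y_i)=0\qquad\text{for }i\in I.
\]
Taking the inner product with $y_i$ and summing over $i$ shows that the $y_i$ coincide. This contradicts $y_1\ne y_2$.

The gradient of $\E$ with respect to $x_i\in\Sp$ is $\beta Z_if_i$, so
\[
\dot\E=\beta\sum_iZ_i|f_i|^2-\frac{\dot\beta}\beta\sum_{i<j}\beta g_{ij}K_{ij}\ \ge\ \beta|f|^2-n^2\frac{\dot\beta}\beta .
\]
Hence there are $\delta(\eps)>0$ and $T(\eps)$ such that
\begin{equation}\label{eq:climb}
\dot\E\ge\delta(\eps)\quad\text{off the $\eps$-plateaux, for }t\ge T(\eps).
\end{equation}
Together with \eqref{eq:level}, for small $\eps$, this proves the last assertion.

By \eqref{eq:bounds}, $\sqrt{\beta g_{ij}}$ has bounded speed while $\beta g_{ij}\le2/\eps$. So there is $h\in(0,1]$ such that a trajectory which is off the $\eps$-plateaux at a time $t$ is off the $\frac\eps2$-plateaux during $[t,t+h]$. If $t\ge T(\eps/2)$, the energy gains at least $a:=\min\{h\delta(\eps/2),\frac12\}$ on that interval. Choose $\eps'<a/(4n^2)$ and $T_0\ge\max\{T(\eps/2),T(\eps')\}$, and let
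\[
\psi(b):=\mathrm{Leb}\{b'\in[0,b]:\ \mathrm{dist}(b',\mathbb Z)\ge a/4\}.
\]
By \eqref{eq:level} and \eqref{eq:climb} for $\eps'$, the function $\psi(\E(t))$ is non-decreasing after $T_0$. It is at most $n^2$, and it gains at least $a/2$ on each interval $[t,t+h]$ as above. Treating even and odd $j$ separately, we may take any $N\ge4n^2/a$. Finally, $\eps$ is arbitrary, so $\mathrm{dist}(\E(t),\mathbb Z)\to0$ and $\E(t)$ converges by continuity.
\end{proof}

From now on $\eps$ is a sufficiently small constant and $T_0$ is sufficiently large. In particular $n^2\eps<\frac14$, and $\dot\beta/\beta\le\lambda/2$ after $T_0$, where $\lambda:=1/n$.

\subsection{Inside the clusters}

Fix a partition $P$. For $V\in\R^{dn}$, let $\bar V$ be its orthogonal projection onto the space $H_P$ of vectors that are constant on blocks, and let $V^\perp:=V-\bar V$. The smallest index of a block is its \emph{representative}. Let $\pi=\pi_P$ be the linear map that replaces each $v_i$ by the entry of its representative. Then $\pi\M=\M_P$ and $|V^\perp|\le|V-\pi V|\le C|V^\perp|$. Finally, let $(\Lambda V)_i:=\lambda_mV_i^\perp$, where $m$ is the size of the block of $i$. The map $\Lambda$ is symmetric, vanishes on $H_P$, and has spectrum in $[\lambda,1]$ on $H_P^\perp$.

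\begin{lemma}[Linearization]\label{lem:lin}
For $Y\in\mathbb B$ we have $|(Df(Y)\bar V)^\perp|\le C\sqrt\beta\,|Y^\perp||V|$. If $W\in\M_P$ satisfies $\beta g_{ij}\ge L\ge1$ across blocks, then $\|Df(W)+\Lambda\|\le CLe^{-L}$.
\end{lemma}

The proof is in Appendix~\ref{app:lin}. Let $X,X'$ be distinct trajectories, and set
\[
\Delta:=X-X',\qquad\zeta:=\sqrt\beta\max\{|X^\perp|,|X'^\perp|\},\qquad\rho:=\sqrt\eps+\sqrt\beta\,|\Delta| .
\]
Then $\dot\Delta=A\Delta$, where $A$ is the average of $Df$ over the segment $[X',X]$. Since $f(\bar X)\in H_P$, we also have $\dot X^\perp=(A'X^\perp)^\perp$, where $A'$ is the average of $Df$ over $[\bar X,X]$. Thus, at all times,
\begin{equation}\label{eq:crude}
\ddt|X^\perp|\le C|X^\perp|,\qquad\ddt|\Delta^\perp|\le C|\Delta^\perp|+C\zeta|\Delta|,\qquad\Big|\ddt\log|\Delta|\Big|\le C.
\end{equation}
If $X\in\Omega_P(t)$, then $X$, $\bar X$ and $\pi X$ are within $C\sqrt{\eps/\beta}$ of each other. By \eqref{eq:bounds} and Lemma~\ref{lem:lin} at $W=\pi X$, we get $\|A+\Lambda\|\le C\rho$ and $\|A'+\Lambda\|\le C\sqrt\eps$. The first bound gives
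\begin{equation}\label{eq:fine}
\ddt|\Delta^\perp|\le-(\lambda-C\rho)|\Delta^\perp|+C\zeta|\Delta|,\qquad-\frac{|\Delta^\perp|^2}{|\Delta|^2}-C\rho\le\ddt\log|\Delta|\le C\rho .
\end{equation}
The same holds for solutions of $\dot V=Df(X)V$, with $\rho=\sqrt\eps$ and $\zeta=\sqrt\beta|X^\perp|$. The second bound shows that, if $X$ stays in $\Omega_P$ during $[s,t]$ with $s\ge T_0$, then
\begin{equation}\label{eq:tight}
\sqrt{\beta(t)}\,|X^\perp(t)|\le\sqrt{\beta(s)}\,|X^\perp(s)|\,e^{-\lambda(t-s)/2}\le C\sqrt\eps\,e^{-\lambda(t-s)/2}.
\end{equation}

\subsection{Between the clusters}

The field $f$ is tangent to $\M_P$. Let $\Dv$ be the divergence of its restriction to $\M_P$. If $|P|=1$, then $f=0$ and $\Dv=0$ there. If $|P|\ge2$, denote the positions and sizes of the blocks by $w_p$ and $m_p$, and set
\[
e^{-u}:=\sum_{p<q}m_pm_qK_{pq},\qquad\alpha_{qp}:=\frac{m_pK_{pq}}{Z_q},\qquad S:=\beta\sum_{p\ne q}\alpha_{qp}\,g_{pq}(2-g_{pq}).
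\]
The smallest gap $g_{\min}$ between blocks satisfies
\begin{equation}\label{eq:u}
u\le\beta g_{\min}\le u+2\log n .
\end{equation}
In particular $u\ge1/(2\eps)\ge2d$ on $\M_P\cap\Omega_P(t)$.

\begin{lemma}[Positive divergence]\label{lem:div}
If $|P|\ge2$, then on $\M_P\cap\Omega_P(t)$ we have
\[
\Dv\ge\Big(1-\frac du\Big)S,\qquad\Dv\ge C^{-1}e^{-u},\qquad|f|\le Ce^{-u},
\]
\[
S\ge-\ip{\nabla u}{f},\qquad S\ge C^{-1}(2-g_{\min})\,ue^{-u}.
\]
\end{lemma}

\begin{proof}
Block $q$ has velocity $F_q=\sum_{p\ne q}\alpha_{qp}\proj_{w_q}w_p$, and $|\proj_{w_q}w_p|^2=g_{pq}(2-g_{pq})$. Since $m_qZ_q\sum_{p\ne q}\alpha_{qp}\le e^{-u}$, we get $|f|\le Ce^{-u}$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\beta\sum_q|F_q|^2\le\beta\sum_qm_qZ_q|F_q|^2\le e^{-u}S.
\end{equation}
The middle term is the derivative of $e^{-u}$ along $f$, so $-\ip{\nabla u}f\le S$. Keeping only the closest pair in $S$ and using \eqref{eq:u} gives the other bound on $S$.

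The volume on $\M_P$ is a constant multiple of the product volume. On the sphere, $\mathrm{div}_w\proj_wy=-(d-1)\ip wy$. For \eqref{SA} we have $\nabla_{w_q}Z_q=\beta Z_qF_q$. Therefore
\[
\Dv=S-(d-1)\sum_{p\ne q}\alpha_{qp}(1-g_{pq})-\beta\sum_q|F_q|^2,
\]
where the last term is absent for \eqref{USA}. Pairs with $g_{pq}\le1$ have $\beta g_{pq}(2-g_{pq})\ge u$, so they contribute at least $-(d-1)S/u$ to the second term. With \eqref{eq:CS} and $e^{-u}\le1/u$, this yields
\[
\Dv\ge\Big(1-\frac du\Big)S+\sum_{p\ne q}\alpha_{qp}(g_{pq}-1)_+\ge\sum_{p\ne q}\alpha_{qp}\Big[\frac\beta2g_{pq}(2-g_{pq})+(g_{pq}-1)_+\Big].
\]
Each bracket is at least $\frac12$, because $u\ge1$ and $\beta\ge1$. Hence $\Dv\ge C^{-1}e^{-u}$.
\end{proof}

Along a trajectory in $\Omega_P$, we always evaluate $u$, $S$ and $\Dv$ at $\pi X(t)$, and we put
\[
J(s,t):=\exp\int_s^t\Dv\dd v\ \ge1 .
\]

\section{Volume expansion}\label{sec:volume}

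\subsection{Sheets}

\begin{definition}
A Borel set $\Gamma\subset\M$ is a \emph{$(P,\eta)$-sheet} if $|(X-X')^\perp|\le\eta|X-X'|$ for all $X,X'\in\Gamma$.
\end{definition}

We fix $\eta=\eta(n,d)$ so small that $\eta^2\le\lambda/8$ and that $|X-X'|\le2|\pi X-\pi X'|$ on every $(P,\eta)$-sheet. Such a sheet is a Lipschitz graph over a subset of $\M_P$. The constant $\eps$ is chosen after $\eta$.

\begin{lemma}[Along a plateau]\label{lem:along}
Let $s\ge T_0$, and let $\Gamma$ be a $(P,\eta)$-sheet whose trajectories, started at time $s$, stay in $\Omega_P$ during $[s,t]$. Then $\Phi_{s,t}\Gamma$ is a $(P,\eta e^{-\lambda(t-s)/2})$-sheet, and for every Borel $\varphi\ge0$,
\[
\int_\Gamma J(s,t)\,\varphi\circ\Phi_{s,t}\dd\vol_P\le C\int_{\Phi_{s,t}\Gamma}\varphi\dd\vol_P .
\]
\end{lemma}

\begin{proof}
Let $\eta(v):=\eta e^{-\lambda(v-s)/2}$ and take two trajectories from $\Gamma$. Suppose that $|\Delta^\perp|=\eta(v)|\Delta|$ at some time $v$. By \eqref{eq:tight}, both $\zeta/\eta(v)$ and $\sqrt\beta|\Delta|\le2\zeta/\eta(v)$ are at most $C\sqrt\eps/\eta$. Then \eqref{eq:fine} gives, at that time,
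\[
\frac{\mathrm d}{\mathrm dv}\log\frac{|\Delta^\perp|}{|\Delta|}\le-\lambda+\eta^2+\frac{C\sqrt\eps}\eta<-\frac\lambda2 .
\]
So the ratio never exceeds $\eta(v)$, which is the first claim.

At $\vol_P$-almost every point, $\Gamma$ has a tangent plane of dimension $|P|(d-1)$ whose vectors are limits of rescaled secants. Let $\Pi_v$ be its image under $D\Phi_{s,v}$. Each $V\in\Pi_v$ is tangent to $\M$ at $X(v)$, so $\pi V$ is tangent to $\M_P$ at $\pi X(v)$. By the first claim, $|V-\pi V|\le C\eta(v)|V|$. The planes $\Pi_v$ and $T_{\pi X(v)}\M_P$ have equal dimension, so the orthogonal projections onto them differ by at most $C\eta(v)$.

The logarithmic derivative of the Jacobian of $\Phi_{s,v}|_\Gamma$ is the trace of $Df(X(v))$ over $\Pi_v$, while $\Dv$ is the trace of $Df(\pi X(v))$ over $T_{\pi X(v)}\M_P$. By \eqref{eq:bounds} and \eqref{eq:tight}, the two differ by at most $Ce^{-\lambda(v-s)/2}$. The Jacobian at time $t$ is therefore at least $C^{-1}J(s,t)$, and the area formula concludes the proof.
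\end{proof}

After a merger, a sheet has to be cut into sheets of lower dimension.

\begin{lemma}[Slicing]\label{lem:slice}
There is $\eta'=\eta'(n,d)\in(0,\eta)$ with the following property. If $P$ refines $Q$ and $\Gamma\subset\Omega_Q(t)$ is a $(P,\eta')$-sheet, then for every Borel $\varphi\ge0$,
\[
\int_\Gamma\varphi\dd\vol_P\le C\sup_{\Gamma'}\int_{\Gamma'}\varphi\dd\vol_Q,
\]
where $\Gamma'$ ranges over the $(Q,\eta)$-sheets contained in $\Gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:slice}. The next lemma says that a long plateau makes up for whatever happens in a bounded time after it.

\begin{lemma}[Across a jump]\label{lem:across}
For every $L\ge1$ there is $L'>L$ such that, in the setting of Lemma~\ref{lem:along}, if $t-s\ge L'$ and $t\le t'\le t+N(L+1)$, then $\Phi_{s,t'}\Gamma$ is a $(P,\eta')$-sheet on which $\beta(t')g_{ij}\le\eps$ within the blocks of $P$.
\end{lemma}

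\begin{proof}
At time $t$, both $\zeta$ and $|\Delta^\perp|/|\Delta|$ are at most $Ce^{-\lambda L'/2}$. By \eqref{eq:crude} and Gr\"onwall's lemma, they are at most $Ce^{CN(L+1)-\lambda L'/2}$ at time $t'$. Take $L'$ large.
\end{proof}

\subsection{Itineraries}\label{sec:itin}

Constants may now also depend on $\eps$ and on the schedule. Set $L_0:=1$ and $L_{r+1}:=L_r'$, as given by Lemma~\ref{lem:across}.

Consider a trajectory, and call \emph{bad} the at most $N$ unit intervals of Proposition~\ref{prop:stairs}. The other unit intervals in $[T_0,\infty)$ make up one half-line and at most $N$ bounded components. Let $r\in\{0,\dots,N\}$ be the least index such that no component has length in $[L_r,L_{r+1})$. List the components of length at least $L_{r+1}$ in order,
\[
[s_1,t_1],\ \dots,\ [s_{M-1},t_{M-1}],\ [s_M,\infty),\qquad M\le N+1,
\]
and let $P_1,\dots,P_M$ be their partitions. These data, together with $r$, form the \emph{itinerary} $\iota$ of the trajectory. There are countably many itineraries, and we also write $\iota$ for the corresponding event. By construction,
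\begin{equation}\label{eq:gaps}
s_1-T_0\le N(L_r+1),\qquad s_{j+1}-t_j\le N(L_r+1).
\end{equation}

Let $j<M$. By Lemma~\ref{lem:across}, pairs within a block of $P_j$ satisfy $\beta g\le\eps$ until time $s_{j+1}$. Hence $P_j$ refines $P_{j+1}$. Moreover $[t_j,t_j+1]$ is bad, so some pair across blocks has $\beta g<1/\eps$ at some time in it. By \eqref{eq:bounds} and \eqref{eq:u},
\begin{equation}\label{eq:end}
|P_j|\ge2\quad\text{and}\quad u(t_j)\le C\qquad\text{for }j<M.
\end{equation}

\begin{proposition}\label{prop:key}
There is $C$ such that, for every itinerary $\iota$, every finite $t_M\ge s_M$ and every Borel set $A\subset\M_{P_M}$,
\[
\mathbb E\Big[\mathbf 1_\iota\,\mathbf 1_A\big(\pi_{P_M}X(t_M)\big)\prod_{j=1}^MJ(s_j,t_j)\Big]\le C\,\vol_{P_M}(A).
\]
\end{proposition}

\begin{proof}
A trajectory is determined by its position at any one time. We may thus view
\[
\varphi_j:=\mathbf 1_\iota\,\mathbf 1_A\big(\pi_{P_M}X(t_M)\big)\prod_{i\ge j}J(s_i,t_i)
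\]
as a function of $X(s_j)$. Let $B_j$ be the supremum of $\int_\Gamma\varphi_j\dd\vol_{P_j}$ over all $(P_j,\eta)$-sheets. Borel subsets of sheets are sheets, so it suffices to consider sheets whose trajectories all have itinerary $\iota$.

Since $\pi$ is bi-Lipschitz on sheets, Lemma~\ref{lem:along} gives $B_M\le C\vol_{P_M}(A)$. For $j<M$, apply Lemma~\ref{lem:along} on $[s_j,t_j]$, which absorbs the factor $J(s_j,t_j)$. Then change variables by $\Phi_{t_j,s_{j+1}}$, which is bi-Lipschitz with a bounded constant by \eqref{eq:crude} and \eqref{eq:gaps}. By Lemma~\ref{lem:across}, the resulting set is a $(P_j,\eta')$-sheet, and it lies in $\Omega_{P_{j+1}}(s_{j+1})$. Lemma~\ref{lem:slice} now gives $B_j\le CB_{j+1}$.

Finally $s_1$ is bounded, so the expectation is at most $C\int_\M\varphi_1$. For the partition into singletons, every Borel set is a sheet. One more application of Lemma~\ref{lem:slice} gives $\int_\M\varphi_1\le CB_1$.
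\end{proof}

\section{The limit configuration}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\int_0^te^{-\gamma\beta}\ge te^{-\gamma\beta(t)}$, the integral $\int_0^\infty e^{-\gamma\beta}$ diverges for $0\le\gamma<\gamma_*$. For $\gamma>\gamma_*$, even $\int_0^\infty\beta e^{-\gamma\beta}$ converges, because the integrand is $O(t^{-1-\delta})$ for some $\delta>0$.

\subsubsection*{Step 1. Convergence}
Fix an itinerary $\iota$ with last partition $P$. Take $A=\M_P$ in Proposition~\ref{prop:key} and let $t_M\to\infty$. By monotone convergence, $\int_{s_M}^\infty\Dv<\infty$ almost surely on $\iota$. By Lemma~\ref{lem:div} and \eqref{eq:bounds},
\[
|\dot X|\le|f(\pi X)|+C|X^\perp|\le C\Dv+C|X^\perp| .
\]
With \eqref{eq:tight}, this shows that $X(t)$ converges to some $X_\infty\in\M_P$.

\subsubsection*{Step 2. The limit is a code}
For open $A\subset\M_P$, Proposition~\ref{prop:key} and Fatou's lemma give
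\begin{equation}\label{eq:ac}
\Pb(\iota,\ X_\infty\in A)\le C\,\vol_P(A).
\end{equation}
This extends to Borel sets by outer regularity. If $|P|\ge2$, then Step~1, Lemma~\ref{lem:div} and \eqref{eq:u} show that $\int^\infty e^{-\beta g_{\min}}<\infty$. So $g_{\min}\ge\gamma_*$ at $X_\infty$, and equality has probability zero by \eqref{eq:ac}. Thus $X_\infty\in\mathcal C_P$ almost surely on $\iota$. Summing over $\iota$, the law of $X_\infty$ is absolutely continuous with respect to the measure in the statement.

\subsubsection*{Step 3. Every code is reached}
Let $W_0\in\mathcal C_P$. Choose $\gamma>\gamma_*$ and a small closed geodesic ball $B\subset\M_P$ around $W_0$ on which $g_{\min}>\gamma$. (If $|P|=1$, omit $\gamma$ and all terms containing it.) For each $i$ that is not a representative take $\xi_i\in\R^d$, and put $\xi_i=0$ for representatives. Start the flow at a large time $T$ from
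\[
x_i(T)=\frac{w_i+\xi_i}{|w_i+\xi_i|},\qquad W=(w_1,\dots,w_n)\in B .
\]
We take $|\xi|$ so small, depending on $T$, that $\beta(T)|X^\perp(T)|^2\le\eps/4$.

As long as $X\in\Omega_P$ and $g_{\min}\ge\gamma$, estimate \eqref{eq:tight} keeps $\beta g_{ij}\le\beta|X^\perp|^2\le\eps/4$ within blocks. Also $|\dot X|\le C(e^{-\gamma\beta}+|X^\perp|)$, so the total displacement is $o(1)$ as $T\to\infty$. For large $T$, both conditions therefore persist forever. By Lemma~\ref{lem:lin},
\[
\|Df(X)+\Lambda\|\le C\beta e^{-\gamma\beta}+C\sqrt\beta\,|X^\perp|,
\]
which is integrable. As $\Lambda\ge0$, the derivative $D\Phi_{T,t}$ is uniformly bounded along these trajectories.

For each small $\xi$, the map $W\mapsto X_\infty$ is thus Lipschitz on $B$ and uniformly close to the identity. By Brouwer's theorem its image contains the concentric ball $B'$ of half the radius. Lipschitz maps send null sets to null sets, so any $A\subset B'$ with $\vol_P(A)>0$ has a preimage of positive volume, for each $\xi$. The image of Lebesgue measure under $(W,\xi)\mapsto X(T)$ is absolutely continuous, and $\Phi_{0,T}$ is a diffeomorphism. Hence $\Pb(X_\infty\in A)>0$. Countably many balls $B'$ cover $\mathcal C_P$, so the two measures are equivalent.

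The two numbered statements follow, since $\mathcal C_P$ is open in $\M_P$, and is empty for all $|P|\ge2$ exactly when $\gamma_*\ge2$.
\end{proof}

\section{The last jump}\label{sec:last}

Here $\beta(t)=c\log t$ for $t\ge T_0$, with $c>\frac12$, and constants may depend on $c$. Let $\ell(t):=\log\log t$, so that $\dot\ell=\dot\beta/\beta=1/(t\log t)$. Note that $\ell^2$ is Lipschitz on $[T_0,\infty)$. Fix $\theta\in(0,\frac14)$, and take $\eps$ so small that $d/u\le\theta$ on plateaux.

\subsection{The cost of a plateau that ends}

\begin{lemma}\label{lem:cost}
If $[s,t]$ is one of the bounded intervals of an itinerary, then
\[
\log J(s,t)\ge\log(t-s)+(1-2\theta)\big(\ell(t)^2-\ell(s)^2\big)-C\ell(t).
\]
\end{lemma}

The coefficient of $\log(t-s)$ has to be exactly $1$, because this term will pay for the sum over the possible values of $t$.

\begin{proof}
Put $L:=\ell(t)\ge1$.

\subsubsection*{Step 1. Reductions}
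At a fixed configuration, $\partial_\beta u$ is a weighted average of gaps, so $\partial_\beta u\ge u/\beta$ by \eqref{eq:u}. Also $|\nabla u|\le C\beta$ and $|\pi f(X)-f(\pi X)|\le C|X^\perp|$. Lemma~\ref{lem:div} and \eqref{eq:tight} then give
\begin{equation}\label{eq:udot}
\dot u\ge u\dot\ell-S-\omega,\qquad\omega(v):=Ce^{L/2}e^{-\lambda(v-s)/2}.
\end{equation}
If $t-s\le2L/\lambda$, the lemma follows from $J\ge1$. Otherwise, replacing $s$ by $s+L/\lambda$ changes the right-hand side of the lemma by $O(L)$. We make this replacement, keeping the same function $\omega$, so that now $\int_s^t\omega\le C$.

We may also assume $\log J(s,t)\le e^{2L}$, since $\log t+L^2\le e^{2L}$. By Lemma~\ref{lem:div}, $\int_s^te^{-u}\le Ce^{2L}$. Hence
\begin{equation}\label{eq:pick}
\text{every interval $I\subset[s,t]$ contains a time $v$ with }u(v)\ge\log|I|-CL .
\end{equation}

\subsubsection*{Step 2. The final approach}
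By Lemma~\ref{lem:div} and \eqref{eq:udot},
\[
\Dv\ge\Big(1-\frac du\Big)(-\dot u-\omega)\ge-\frac{\mathrm d}{\mathrm dv}(u-d\log u)-\omega .
\]
We have $\log u\le\log(2\beta)\le CL$, and $u(t)\le C$ by \eqref{eq:end}. Therefore
\begin{equation}\label{eq:plunge}
\log J(v,t)\ge u(v)-CL\qquad\text{for }v\in[s,t].
\end{equation}
If $t\le4s$, then $\ell(t)^2-\ell(s)^2\le CL$, and \eqref{eq:pick} and \eqref{eq:plunge} prove the lemma. Assume from now on that $t>4s$.

\subsubsection*{Step 3. The waiting period}
Let $z(v):=u(v)-\log v$. Since $1/v=\dot\ell\log v$, inequality \eqref{eq:udot} reads
\begin{equation}\label{eq:z}
S\ge z\dot\ell-\dot z-\omega .
\end{equation}
We claim that also
\begin{equation}\label{eq:point}
\theta\Dv\ge\big((2\ell-z)_+-C\big)\dot\ell .
\end{equation}
Suppose that $b:=2\ell-z>0$. By \eqref{eq:u}, $g_{\min}\le(\log v+2\ell+2\log n)/\beta$. This is bounded away from $2$, because $c>\frac12$ and $T_0$ is large. Lemma~\ref{lem:div} gives
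\[
\Dv/\dot\ell\ge C^{-1}u\,(\log v)\,e^{-z}.
\]
If $u\ge\frac12\log v$, the right-hand side is at least $C^{-1}e^b$. Otherwise $-z\ge\frac12\log v\ge2\ell$, so $-z\ge b/2$. In both cases $\Dv/\dot\ell\ge C^{-1}e^{b/2}$, which implies \eqref{eq:point}.

Since $(1-\theta)\Dv\ge(1-2\theta)S$, inequalities \eqref{eq:z} and \eqref{eq:point} combine to
\[
\Dv\ge(1-2\theta)\big(2\ell\dot\ell-\dot z-\omega\big)-C\dot\ell .
\]
By \eqref{eq:pick} there are $s'\in[s,2s]$ and $t'\in[t/2,t]$ at which $z\ge-CL$. Integrate over $[s',t']$ and add \eqref{eq:plunge} at $v=t'$, where $u(t')=\log t'+z(t')$:
\[
\log J(s,t)\ge\log t'+(1-2\theta)\big(\ell(t')^2-\ell(s')^2\big)+(1-2\theta)z(s')+2\theta z(t')-CL .
\]
Both terms in $z$ are at least $-CL$, and replacing $s',t'$ by $s,t$ costs $O(L)$.
\end{proof}

\subsection{The tail}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
We prove the two bounds separately.

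\subsubsection*{Step 1. The upper bound}
By \eqref{eq:level}, $\mathcal T\le s_M$. For large $t$, the event $\mathcal T\ge t$ thus forces $M\ge2$ and $t_{M-1}\ge t-C$. Let $\ell_*:=\ell(t_{M-1})$. Apply Proposition~\ref{prop:key} with $A=\M_{P_M}$, and then Lemma~\ref{lem:cost}. By \eqref{eq:gaps} the terms $\ell^2$ telescope up to a constant, and
\[
\Pb(\iota)\le C\exp\big(-(1-2\theta)\ell_*^2+C\ell_*\big)\prod_{j<M}\frac1{t_j-s_j}.
\]
By \eqref{eq:gaps} again, the integers $t_j-s_j$ determine $\iota$ up to boundedly many choices. So the sum of the products over all itineraries with $\ell_*<h+1$ is at most $C(1+e^{h+1})^N$. Summing over integers $h$,
\[
\Pb(\mathcal T\ge t)\le C\sum_{h\ge\ell(t)-2}e^{-(1-2\theta)h^2+Ch}\le e^{-(1-3\theta)\ell(t)^2}
\]
for large $t$. As $\theta$ is arbitrary, the upper bound follows.

\subsubsection*{Step 2. A corridor for two clusters}
Let $P$ have two blocks, and let $g$ be the gap between their representatives. On $\M_P$ we have $\dot g=-\phi$, where
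\[
\phi(v,g)=(\alpha_{12}+\alpha_{21})\,g(2-g)=g(2-g)\,e^{-\beta g}\chi(e^{-\beta g})
\]
and $\chi$ is smooth and positive on $[0,1]$. On $\M$ we have $\dot g=-\phi+R$, with $R:=Dg(X)[f(X)-f(\pi X)]$. By \eqref{eq:bounds},
\begin{equation}\label{eq:R}
|R|\le C|X^\perp|,\qquad|DR\,V|\le C|V^\perp|+C\sqrt\beta\,|X^\perp||V| .
\end{equation}
Let $y(v):=\beta g-\log v-2\ell$, and call $\{-\ell\le y\le0\}$ the \emph{corridor}. In it, $g=1/c+o(1)$.

Fix a large time $T$, and start in the corridor with $|X^\perp(T)|\le\delta$, where $\delta>0$ is small depending on $T$. By \eqref{eq:tight}, the trajectory stays in $\Omega_P$ at least while it is in the corridor, and $\beta|R|\le\dot\ell$ as long as it is in $\Omega_P$. During that time,
\begin{equation}\label{eq:y}
\Big|\frac{\mathrm dy}{\mathrm d\ell}-(y+2\ell-2-\Psi)\Big|\le1,\qquad\Psi:=\frac{\beta\phi}{\dot\ell}=c\,g(2-g)\chi\,e^{-y}.
\end{equation}
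In the corridor, $\Psi e^y$ is bounded above and below by positive constants. For large $T$, it follows that $\mathrm dy/\mathrm d\ell>0$ at $y=0$, and $\mathrm dy/\mathrm d\ell<-1$ for $-\ell\le y\le-\ell/2$. Both sides of the corridor are thus crossed transversally outwards, and the curve $y=-\ell/2$ cannot be crossed upwards.

\subsubsection*{Step 3. Shooting}
The starting set is foliated by the curves obtained by rotating the second block in the plane spanned by the two representatives. Parametrize such a curve by $\tau=g(T)$. Given $t>T$, stop each trajectory when it touches a side of the corridor, or at time $t$. By transversality, the stopping point $(v,y)$ is continuous in $\tau$. It lies on the arc formed by the two sides and the segment $\{t\}\times[-\ell(t),0]$, and the extreme values of $\tau$ give the two ends of this arc. So every value $y(t)\in[-\ell(t),0]$ is attained by a trajectory that stays in the corridor during $[T,t]$.

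Along such a trajectory let $V:=\partial_\tau X$. By \eqref{eq:fine} and \eqref{eq:tight}, we have $|V|\le Ce^{\lambda(v-T)/4}$, and then $|V^\perp|+\sqrt\beta|X^\perp||V|\le Ce^{-\lambda(v-T)/4}$. Hence $\int_T^t|DR\,V|\le C$ by \eqref{eq:R}. In the corridor $|\partial_g\phi|\le(\beta+C)\phi$. Integrating $\dot g=-\phi+R$ and \eqref{eq:y} gives
\[
\int_T^t\phi\dd v\le C,\qquad\int_T^t\beta\phi\dd v=\int\Psi\dd\ell\le\ell(t)^2+\ell(t).
\]
Gr\"onwall's lemma now yields $|\partial_\tau y(t)|=\beta|\partial_\tau g(t)|\le Ce^{\ell(t)^2+2\ell(t)}$.

Let $\mathcal A_t$ be the event that $X(T)$ is in the starting set, the trajectory stays in the corridor during $[T,t]$, and $y(t)\le-\ell(t)/2$. On each curve, $\tau\mapsto y(t)$ maps $\mathcal A_t$ onto an interval of length $\ell(t)/2$. By the derivative bound, Fubini's theorem and the smoothness of $\Phi_{0,T}$,
\[
\Pb(\mathcal A_t)\ge C^{-1}e^{-\ell(t)^2-2\ell(t)},
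\]
where $C$ depends on $T$ and $\delta$ but not on $t$.

\subsubsection*{Step 4. The two clusters merge}
On $\mathcal A_t$ we have $y\le-\ell/2$ after time $t$, as long as the trajectory is in $\Omega_P$. If it stays there forever, its last partition is $P$ and $\limsup g\le1/c=\gamma_*$. This has probability zero by Step~2 of \S\ref{sec:limit}. Otherwise, at the first exit time, a pair across the blocks has $\beta g_{ij}=1/\eps$, while $\beta g_{ij}\le\beta(T)\delta^2$ within blocks. For small $\delta$, this gives $\E\ge N_P+\frac12e^{-1/\eps}$. By Proposition~\ref{prop:stairs}, $\E(\infty)\ge N_P+1$, whereas $\E(t)\le N_P+\frac14$. Thus $\mathcal T\ge t$ almost surely on $\mathcal A_t$.
\end{proof}

\begin{remark}[Below the threshold]
For $0<c<\frac12$ the tail is much lighter. Lemma~\ref{lem:div} gives $\Dv\ge C^{-1}v^{-2c}$ at time $v$ on the bounded intervals of an itinerary, and at most $Cj^N$ itineraries have $t_{M-1}=j$. Proposition~\ref{prop:key} then yields $\Pb(\mathcal T\ge t)\le C\exp(-t^{1-2c}/C)$.
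\end{remark}

\section{Fast cooling}\label{sec:fast}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
For some $\kappa>0$ we have $\dot\beta\ge\kappa\beta$ at late times. Hence $|f|\le C\beta^{-1/2}$ is integrable, and every trajectory converges. Also $\beta e^{-\delta\beta}$ is integrable for every $\delta>0$. Distinct tokens stay distinct at finite times, by uniqueness.

\subsubsection*{Step 1. An identity}
Let $b_i:=\sum_ka_{ik}x_k$, so that $\dot x_i=b_i-\ip{b_i}{x_i}x_i$. Then
\begin{equation}\label{eq:pair}
\dot g_{ij}=-\big(\ip{b_i}{x_i}+\ip{b_j}{x_j}\big)g_{ij}+G_{ij},\qquad G_{ij}:=\sum_k(a_{ik}-a_{jk})(g_{jk}-g_{ik}).
\end{equation}
In \eqref{SA} the rows of $(a_{ik})$ have equal sums, and in \eqref{USA} $Z_i=Z_j$. In both cases it follows that
\[
\beta G_{ij}=\sum_k(a_{ik}-a_{jk})\log\frac{a_{ik}}{a_{jk}},
\]
a sum of non-negative terms. We have $\log\frac{a_{ii}}{a_{ji}}+\log\frac{a_{jj}}{a_{ij}}=2\beta g_{ij}$, so one of these logarithms is at least $\beta g_{ij}$. Keeping the corresponding term and using $a_{ii},a_{jj}\ge1/n$, we obtain
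\begin{equation}\label{eq:KL}
G_{ij}\ge\tfrac1n\big(1-e^{-\beta g_{ij}}\big)g_{ij}.
\end{equation}

\subsubsection*{Step 2. The test is necessary}
Suppose that the tokens start distinct, and that a point is the limit of exactly the tokens in $I$, with $|I|=m$. Let $g>0$ be the smallest gap within $I$, so that $g\to0$. It is locally Lipschitz, and its derivative is almost everywhere that of a minimizing pair. At late times, the gaps between $I$ and its complement exceed some $\delta>g$.

The function $r\mapsto\sqrt r\,e^{-\beta r}$ decreases for $\beta r\ge1$. So $\beta g\ge1$ implies $|\dot x_i|\le n\sqrt{2g}\,e^{-\beta g}$ for $i\in I$, and hence $|\dot g|\le4ng\,e^{-\beta g}$. Fix $L\ge1$ with $4ne^{-L}\le\kappa/2$. If $\beta g\ge L$ at a late time, then $\beta g$ grows at exponential rate at least $\kappa/2$ from then on. This makes $\dot g/g$ integrable, contradicting $g\to0$. Thus $\beta g<L$ at all late times.

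For $i\in I$ we have $\ip{b_i}{x_i}\le\sum_ka_{ik}\le\lambda_m+e^{-\delta\beta}$. By \eqref{eq:pair} and \eqref{eq:KL}, after some time $T$,
\[
\dot g\ge-(2\lambda_m+\omega)g+C^{-1}\beta g^2,\qquad\omega:=2e^{-\delta\beta}.
\]
The positive function $h:=g^{-1}\exp(-2\lambda_mt-\int_T^t\omega)$ therefore satisfies $\dot h\le-C^{-1}\beta e^{-2\lambda_mt}$. This forces \eqref{eq:test}.

\subsubsection*{Step 3. The test is sufficient}
Assume \eqref{eq:test}. Fix $I$ with $|I|=m$, and a configuration in which the tokens of $I$ coincide while all other gaps exceed $2\delta>0$. Start near it, with distinct tokens, at a large time $T$. The total displacement is at most $C\int_T^\infty\beta^{-1/2}$, so these other gaps exceed $\delta$ forever.

Let $g$ now be the largest gap within $I$, and let $i,j\in I$. Then $\ip{b_i}{x_i}\ge\lambda_m-C\beta g-Ce^{-\delta\beta}$. The terms of $G_{ij}$ are bounded as follows:
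\begin{align*}
|a_{ik}-a_{jk}|&\le C(\beta g+e^{-\delta\beta}),&|g_{ik}-g_{jk}|&\le g&&\text{for }k\in I,\\
|a_{ik}-a_{jk}|&\le C\beta e^{-\delta\beta}\sqrt g,&|g_{ik}-g_{jk}|&\le\sqrt{2g}&&\text{for }k\notin I.
\end{align*}
So \eqref{eq:pair} gives $\dot g\le-(2\lambda_m-\omega)g+C\beta g^2$, with $\omega:=C\beta e^{-\delta\beta}$. The function $h:=g^{-1}\exp(-2\lambda_mt+\int_T^t\omega)$ satisfies $\dot h\ge-C\beta e^{-2\lambda_mt}$. By \eqref{eq:test}, it stays above $1$ if $g(T)$ is small enough, and then $g\to0$. Pulling these configurations back by $\Phi_{0,T}$ gives the required open set.
\end{proof}

\appendix
\section{Toolkit}

\subsection{Proof of \eqref{eq:bounds} and Lemma~\ref{lem:lin}}\label{app:lin}

In the variables $y_i=\sqrt\beta x_i$ the weights $a_{ij}$ do not depend on $\beta$, and
\[
f_i=\beta^{-1/2}\sum_ja_{ij}(y_j-y_i)+\beta^{-1}x_i\sum_ja_{ij}\frac{|y_i-y_j|^2}2 .
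\]
Since $Z_i\ge1$, both sums are bounded functions of $(y_1,\dots,y_n)\in\R^{dn}$ with bounded derivatives of every order. This gives \eqref{eq:bounds}.

Equal tokens have equal velocities, so $f(H_P)\subset H_P$ and $(Df(\bar Y)\bar V)^\perp=0$. As $\bar Y\in\mathbb B$, the bound on $D^2f$ gives the first claim of the lemma.

For the second, let $i$ lie in a block of size $m$. The terms of $f_i$ with $j$ in that block contribute $Z_i^{-1}\sum_j(v_j-v_i)=-(m/Z_i)V_i^\perp$ to $(Df(W)V)_i$, and $m/Z_i=\lambda_m+O(e^{-L})$. For any other $j$, we have $|DK_{ij}|\le C\beta|w_i-w_j|K_{ij}$ and $|DZ_i|\le C\sqrt\beta$. The derivative of the corresponding term thus has norm at most $C(1+\beta g_{ij})K_{ij}\le CLe^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:slice}}\label{app:slice}

Let $\varrho\in(0,\frac12)$. To each block $p$ of $P$ attach $\xi_p\in\R^d$ with $|\xi_p|\le\varrho$, where $\xi_p=0$ if $p$ contains a representative of $Q$. Define $\sigma_\xi:\M_Q\to\M_P$ by
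\[
\sigma_\xi(W)_i:=\frac{w_i+\xi_p}{|w_i+\xi_p|}\qquad\text{for }i\in p .
\]
Then $\pi_Q\sigma_\xi=\mathrm{id}$, $\pi_Q\pi_P=\pi_Q$, and $\sigma_\xi-\mathrm{id}$ is $C\varrho$-Lipschitz. Let
\[
\Gamma_\xi:=\{X\in\Gamma:\ \pi_PX=\sigma_\xi(\pi_QX)\}.
\]
The difference $\Delta$ of two points of $\Gamma_\xi$ satisfies
\[
|\Delta-\pi_Q\Delta|\le|\Delta-\pi_P\Delta|+|\pi_P\Delta-\pi_Q\Delta|\le C(\eta'+\varrho)|\Delta| .
\]
We fix $\eta'$ and $\varrho$ with $C(\eta'+\varrho)\le\eta$, so that each $\Gamma_\xi$ is a $(Q,\eta)$-sheet. We take $\eps$ so small that $\sqrt{2\eps}\le\varrho/2$.

For $w\in\Sp$, push Lebesgue measure on $\{|\xi_p|\le\varrho\}$ forward by $\xi_p\mapsto(w+\xi_p)/|w+\xi_p|$. Its density at $x\in\Sp$ is $\int_0^\infty r^{d-1}\mathbf 1\{|rx-w|\le\varrho\}\dd r$, which is at least $\varrho/2$ when $|x-w|\le\varrho/2$. On $\Gamma\subset\Omega_Q(t)$, every token is within $\varrho/2$ of its $Q$-representative. Let $\tilde\varphi:=\varphi\circ(\pi_P|_\Gamma)^{-1}$, extended by zero to $\M_P$. By Fubini's theorem,
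\[
\int_\Gamma\varphi\dd\vol_P\le C\int_{\M_P}\tilde\varphi\dd\vol_P\le C\int\!\!\int_{\M_Q}\tilde\varphi\circ\sigma_\xi\dd\vol_Q\dd\xi\le C\sup_\xi\int_{\Gamma_\xi}\varphi\dd\vol_Q .
\]
The last step uses that $\pi_Q$ is a Lipschitz bijection from $\Gamma_\xi$ onto $\sigma_\xi^{-1}(\pi_P\Gamma)$. \qed

\end{document}
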